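# Half the Dimension: Optimal Finite-Sample Certification for Convex Multistage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimality certificate bounds, from sample paths, how far a policy is from the optimum of a multistage stochastic program. When the next observation depends on a $d$-dimensional history summary with Hölder exponent $\tau$, certificates built from confidence bands shrink at the regression rate $N^{-\tau/(2\tau+d)}$. We show that for convex programs, an untrusted model of the uncertainty replaces $d$ by $d/2$. Our certificate is valid over a full nonparametric class, however wrong the model is. When the model is accurate, the certificate exceeds the true gap by $\widetilde O(N^{-2\tau/(4\tau+d)})$. The bound involves no Lipschitz constant of the costs, no constraint condition number, and no restriction on the size of the uncertainty space. A lower bound, which holds even when the model is the true law, shows that the dependence on accuracy and horizon is optimal up to logarithms. With $T$ stages and $S$ history cells, certification to accuracy $\epsilon\le1/T$ takes about $\sqrt{TS}/\epsilon^2$ paths, whereas learning requires $TS/\epsilon^2$. Convexity is essential: for nonconvex Lipschitz costs, the improvement in the exponent vanishes as the number of decision variables grows.

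## 1 Introduction

Multistage stochastic programs (MSPs) are used to operate reservoirs, power systems, and inventories. Their policies are usually approximate, so a decision-maker needs to know how much a better policy could save. Replaying a policy on recorded sample paths estimates its own cost. The difficulty is to bound the cost of every other policy when the distribution of the paths is unknown.

Fang, Park, and Hanasusanto (2026) give such a bound for MSPs with moving recourse, in which earlier decisions determine later feasible sets. They penalize a perfect-information benchmark and protect the penalty with uniform confidence bands. With $N$ paths, the bands add a correction of order $(\log N/N)^{\tau/(2\tau+d)}$, even if the policy and the continuation values are exact. They also show that uniformly valid centering rules cannot improve this exponent. That result concerns one construction, and leaves open what certification itself must cost.

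In applications, the decision-maker typically has more than a policy. A fitted time-series model is often available, and may have been used for training. Bounds computed inside that model say nothing if it is misspecified. We ask how many real paths are needed for a certificate that is *valid regardless of the model and tight when the model is accurate*.

We answer this question for convex programs. Table 1 summarizes the result.

| Task | Paths for accuracy $\epsilon$ | Source |
|---|---|---|
| Band certificate, fixed $T$ | $\epsilon^{-2-d/\tau}$ | Fang et al. (2026) |
| Learning a policy, convex | at least $T^{1+d/(2\tau)}\epsilon^{-2-d/\tau}$ | Theorem 2 |
| Certifying with a model, convex | $T^{1/2+d/(4\tau)}\epsilon^{-2-d/(2\tau)}$, optimal | Theorems 1, 2 |
| Certifying with a model, $m$ nonconvex decisions | at least $\epsilon^{-(2+d/\tau)m/(m+d/\tau)}$ | Theorem 3 |

Table 1: Sample requirements, with total cost scaled to $[0,1]$ and $\epsilon\le1/T$. Logarithms and factors depending on the dimensions and smoothness constants are omitted.

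A goodness-of-fit test of the whole model cannot give this result. With unrestricted continuous uncertainty, no finite sample verifies closeness in total variation. Convexity lets us check much less. Dual cuts for the model convert every competing policy into a sequence of bets that the model considers fair. A short list of scalar forecasts then controls all such bets, however large the cut coefficients are. We check these forecasts by correlating errors between pairs of paths with nearby history summaries, without estimating any conditional mean.

**Contributions.**

1. We bound the optimal value under an unknown law using cuts computed under an arbitrary model. The loss is controlled by a number of bounded forecasts per history that is polynomial in the state and decision dimensions, independently of the conditioning of the recourse constraints.
2. We construct a finite-sample certificate whose excess is $\widetilde O(\Delta+N^{-2\tau/(4\tau+d)})$, where $\Delta$ is the unknown model error. It requires no lower bound on the probabilities of history cells.
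3. We prove a matching lower bound in accuracy and horizon, separate certification from learning on the same linear program, and show that the rate fails without convexity.

## 2 Related Work

**Duality and policy assessment.** Martingale multipliers for convex MSPs go back to Rockafellar and Wets (1976), and affine cuts underlie the method of Pereira and Pinto (1991). Information relaxations (Brown et al., 2010) and their linear penalties for convex problems (Brown and Smith, 2014) give tight bounds under a known law. Our Proposition 1 is a version of this classical duality. The new question is what must be checked for such a bound to survive a change of law.

**Certificates from data.** Yan and Lam (2024) give asymptotic bounds within a policy class under stagewise independence. Glanzer et al. (2025) use confidence bands for optimal stopping. Fang et al. (2026) is the closest work. Their certificate allows nonconvex programs and assumes smoothness only of certain conditional means. We assume convexity and smoothness of the conditional laws, but need no Lipschitz bounds on the responses. For stopping problems with $S$ summary values and fixed accuracy, Wu and Rus (2026) show that certification takes $\Theta(S/\log S)$ paths and learning takes $\Theta(S)$. They require tightness at every law. Requiring it only near a supplied model is what permits a polynomial saving here.

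**Testing and verification.** The exponent $2\tau/(4\tau+d)$ is classical in nonparametric testing (Ingster and Suslina, 2003). It also governs adaptive confidence balls (Robins and van der Vaart, 2006), whereas pointwise intervals cannot adapt in this way (Low, 1997). Our statistic builds on the residual-product test of Zheng (1996) and the $\chi^2$-tolerant tests of Acharya et al. (2015) and Daskalakis et al. (2018). Square-root dependence on the number of coordinates is known for product distributions and certain Bayesian networks (Canonne et al., 2017; Daskalakis and Pan, 2017). Goldwasser et al. (2021) and Mutreja and Shafer (2023) obtain square-root savings from untrusted advice for particular classification problems. We establish such a saving for the whole class of convex MSPs defined below.

## 3 Problem Setup and Method Overview

A sample path $\xi=(\xi_1,\dots,\xi_{T+1})$ lies in a product of standard Borel spaces. Write $h_t=\xi_{1:t}$ for the history and $z_t=\varphi_t(h_t)\in[0,1]^d$ for its summary. From $s_1=s_1^0(\xi_1)$, decisions and states satisfy

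$$A_tx_t\le b_t(z_t)+B_ts_t,\qquad s_{t+1}=f_t(a_t,\xi_{t+1}),\qquad a_t=(s_t,x_t)\in\mathbb R^p .$$

The total cost is $\mathcal C=\sum_{t=1}^Tc_t(a_t,\xi_{t+1})$.

**Assumption 1** (Convex recourse). *These maps are known and Borel. For each $w$, the map $f_t(\cdot,w)$ is affine, and $c_t(\cdot,w)$ is finite and convex. Along every path, the feasible set at each reachable state is nonempty and bounded, and every feasible decision sequence has $0\le\mathcal C\le1$.*

A policy chooses a feasible $x_t$ as a Borel function of the entire history $h_t$. Under a path law $P$, let $J_P(\pi)$ be its expected cost. Put $V_P^\star=\inf_\pi J_P(\pi)$ and $\operatorname{gap}_P(\pi)=J_P(\pi)-V_P^\star$.

Let $K_t(\cdot\mid h)$ be the conditional law of $\xi_{t+1}$, with $K_0$ the law of $\xi_1$. Write $d_{\rm H}^2(K,K')=\int(\sqrt{\mathrm dK}-\sqrt{\mathrm dK'})^2$. For known $L\ge1$ and $\tau\in(0,1]$, the class $\mathcal P$ consists of all laws satisfying

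$$d_{\rm H}\big(K_t(\cdot\mid h),K_t(\cdot\mid h')\big)\le L\|\varphi_t(h)-\varphi_t(h')\|_\infty^\tau\qquad\text{for all }t\ge1,\ h,\ h'. \tag{1}$$

Nothing is assumed about the shape of an individual conditional law. For suitable $L$, this class contains the Bernoulli family in the lower bound of Fang et al. (2026, Theorem C.1).

Before seeing the certification paths, we fix a policy $\widehat\pi$ and a *model* $P^0$ with conditional laws $K_t^0$. Both may be fitted on separate data. The model is arbitrary and need not belong to $\mathcal P$. Its error is

$$\Delta^2=\sum_{t=0}^T\Delta_t^2,\qquad \Delta_t^2=\sup_h\chi^2\big(K_t(\cdot\mid h)\,\|\,K_t^0(\cdot\mid h)\big).$$

A statistic $U$ of independent paths is a *$\delta$-valid certificate* if $\mathbb P\{\operatorname{gap}_P(\widehat\pi)\le U\}\ge1-\delta$ for every $P\in\mathcal P$.

Our construction has a resolution parameter $0<\eta\le1/(2T)$. Define

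$$\rho=\frac{\eta^2}{T},\qquad S=\Big\lceil\big(L\sqrt T/\eta\big)^{1/\tau}\Big\rceil^d,\qquad N_\eta=\frac{\sqrt{TS}}{\eta^2}, \tag{2}$$

$$q=p+1,\qquad \nu=\lceil\log_2(1/\rho)\rceil,\qquad \Lambda=q^{7/2}\nu .$$

At each stage, divide $[0,1]^d$ into $S$ equal cubes, called cells. By (1), the conditional laws at two histories in one cell satisfy $d_{\rm H}^2\le\rho$. Throughout, $C$ denotes a universal constant that may change between occurrences. The numbered constants $C_0,\dots,C_3$ are fixed and universal.

## 4 From Model Cuts to Testable Forecasts

### 4.1 A lower benchmark from cuts

Let $\ell_t(a;h_t,w)$ be Borel and affine in $a$, with coefficients bounded in $w$ for each history. Put $\bar\ell_t(a;h_t)=\int\ell_t(a;h_t,w)K_t^0(\mathrm dw\mid h_t)$ and $\bar\ell_{T+1}=0$. We suppress the history argument. These functions and a Borel function $\underline v(\xi_1)\in[-1,1]$ form a *cut system* if every feasible trajectory, along every path, satisfies

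$$\underline v(\xi_1)\le\bar\ell_1(a_1),\qquad \ell_t(a_t;\xi_{t+1})\le c_t(a_t,\xi_{t+1})+\bar\ell_{t+1}(a_{t+1}). \tag{3}$$

**Proposition 1** (Nearly tight cuts). *Under Assumption 1, every model has a cut system with $\mathbb E_{P^0}\underline v\ge V^\star_{P^0}-\eta$.*

No strict feasibility is required. The cuts depend on the history, and their coefficients may be arbitrarily large. Appendix A.1 gives the construction.

### 4.2 How model error accumulates over the horizon

Let $g_t(h,w)\in\mathbb R^q$ be the coefficient vector of $\ell_t(\cdot;h,w)-\bar\ell_t(\cdot;h)$. Each payoff $\theta^\top g_t(h,\cdot)$ has mean zero under the model. We measure how favorable such a bet can be under the true law by

$$I_t(h)=\sup\Big\{\int\psi\big(\theta^\top g_t(h,w)\big)K_t(\mathrm dw\mid h):\ \theta^\top g_t(h,w)\ge-1\text{ for all }w\Big\},$$

where $\psi(y)=\frac12-\frac12(1-y)_+^2$. Then $0\le I_t\le1/2$. The truncated quadratic utility $\psi$ is familiar from good-deal bounds in finance (Černý, 2003).

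**Proposition 2** (Transfer to the true law). *For every law $P$, every $\lambda\in(0,1/2]$, and all Borel functions $\bar I_t\ge I_t$,*

$$V_P^\star\ge\mathbb E_P\underline v-\frac\lambda2-\frac1\lambda\sum_{t=1}^T\mathbb E_P\min\{\bar I_t(h_t),\lambda\}.$$

A total betting advantage of order $\epsilon^2$ therefore costs only order $\epsilon$ in the lower benchmark. Sensitivities of the trajectory can grow exponentially under moving recourse, but they do not enter this bound.

### 4.3 Finitely many forecasts control every bet

The bets may have rare and enormous payoffs, so their means cannot be checked directly. The next result replaces them by bounded quantities.

**Proposition 3** (Bounded forecasts). *The model and its cuts determine $F\le12q^2\nu^2$ Borel functions $\phi_{t,k}(h,w)\in[0,1]$ per stage with the following property. For any conditional law $K_t$, let $M_{t,k}(h)$ and $M^0_{t,k}(h)$ be the means of $\phi_{t,k}(h,\cdot)$ under $K_t(\cdot\mid h)$ and $K_t^0(\cdot\mid h)$. Then*

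$$I_t(h)\le C_0\Lambda^2\big(\iota_t(h)+\rho\big),\qquad \iota_t(h):=\frac1F\sum_{k=1}^F\Big(\sqrt{M_{t,k}(h)}-\sqrt{M^0_{t,k}(h)}\Big)^2 .$$

The number of forecasts is quadratic in $p$. A cover of the state–decision space would instead have exponential size.

## 5 Certifying the selected policy

### 5.1 Checking the forecasts on sample paths

The forecasts depend on the full history, which may never recur in the data. However, they are known functions. We can evaluate the forecast attached to one path at the next observation of another path in the same cell. The product of the two errors then estimates a squared bias.

For a stage-$t$ cell $B$, write $P_B=P\{z_t\in B\}$ and $P_B^0=P^0\{z_t\in B\}$. The *forecast test* has three steps.

**Step 1: cell frequencies.** For a known distribution on $S$ points, Daskalakis et al. (2018, Theorem 1) give a test that uses $O(\sqrt S/\eta^2)$ samples and distinguishes $\chi^2\le2\eta^2$ from $d_{\rm H}^2\ge4\eta^2$ with probability at least $2/3$. Apply it at each stage to $(P_B)$ against $(P_B^0)$. Take majorities over $O(\log 2T)$ repetitions, so that all $T$ guarantees hold together with probability $0.99$. The same paths serve all stages.

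**Step 2: paired errors.** Draw two fresh groups $(\xi^i)$ and $(\tilde\xi^j)$, each of $n=\lceil200N_\eta\rceil$ paths. Let $n_B$ and $\tilde n_B$ count their visits to $B$. Set

$$\omega_B=\frac1{n^2P_B^0}\quad\text{if }P_B^0\ge\frac{\eta^2}S\text{ and }n_B+\tilde n_B\le\eta^2n^2P_B^0,$$

and $\omega_B=0$ otherwise. With $B$ ranging over stage-$t$ cells and $M^0=M^0_{t,k}(h_t^i)$, compute

$$Z_t=\sum_B\omega_B\sum_{i,j:\ z_t^i,\tilde z_t^j\in B}\ \frac1F\sum_{k=1}^F\frac{\big(\phi_{t,k}(h_t^i,\xi^i_{t+1})-M^0\big)\big(\phi_{t,k}(h_t^i,\tilde\xi^j_{t+1})-M^0\big)}{M^0+\rho}. \tag{4}$$

Also compute $W_t=\sum_B\omega_Bn_B\tilde n_B$ and $W_t'=\sum_B\omega_B^2n_B\tilde n_B$. Denote the sums over stages by $Z$, $W$, and $W'$.

**Step 3: decision.** Pass if Step 1 accepts at every stage, $W\le200T$, $W'\le\eta^4$, and $Z\le C_1\eta^2$.

**Proposition 4** (Forecast test). *The test uses at most $CN_\eta$ paths. For suitable $C_1,C_2$ and every $P\in\mathcal P$:*

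*(a) if $\Delta\le\eta$, it passes with probability at least $3/4$;*

*(b) if $\sum_t\mathbb E_P\min\{\iota_t(h_t),\eta\}>C_2\eta^2$, it fails with probability at least $3/4$.*

### 5.2 Computing the certificate

**Algorithm 1: Certifying a policy with an untrusted model.**

*Input.* A policy $\widehat\pi$, model $P^0$, resolution $\eta$, and failure probability $\delta\in(0,1/4]$.

1. **Prepare.** Construct the cuts of Proposition 1 and the forecasts of Proposition 3.
2. **Test.** Repeat the forecast test on $O(\log(1/\delta))$ independent blocks, so that the majority has error at most $\delta/2$ in either case of Proposition 4.
3. **Evaluate.** Replay $\widehat\pi$ on $\lceil5\eta^{-2}\log(4/\delta)\rceil$ fresh paths. Let $\overline G$ be the average of $\mathcal C-\underline v(\xi_1)$.
4. **Report.** If the majority passes, return $U=\min\{1,\overline G+C_3\Lambda\eta\}$. Otherwise return $U=1$.

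**Theorem 1** (Coverage and tightness). *Under Assumption 1, for every model, policy, and $0<\eta\le1/(2T)$, Algorithm 1 uses at most*

$$C\,\frac{\sqrt{TS}}{\eta^2}\log\frac1\delta$$

*paths and returns a $\delta$-valid certificate. If $P\in\mathcal P$ and $\Delta\le\eta$, then with probability at least $1-\delta$,*

$$U\le\operatorname{gap}_P(\widehat\pi)+C(p+1)^{7/2}\,\eta\log(T/\eta).$$

The policy need not be optimal for the model or trained on it. The model error also need not be known.

**Corollary 1** (Half the dimension). *Under Assumption 1, for every $N\ge3$ there is a $\delta$-valid certificate based on $N$ paths such that, for every $P\in\mathcal P$, with probability at least $1-\delta$,*

$$U\le\operatorname{gap}_P(\widehat\pi)+C'\log N\left[\Delta+\Big(\frac{\log^2N}{N}\Big)^{2\tau/(4\tau+d)}\right].$$

*The constant $C'$ depends only on $T,p,L,\tau,d,\delta$.*

**When is the certificate informative?** Suppose the model comes from a correctly specified parametric family, estimated on separate paths with $\Delta=O_{\mathbb P}(N^{-1/2})$. The second term then dominates, and its exponent is $\tau/(2\tau+d/2)$. If the family is misspecified, coverage is unaffected. For $d=4$ and $\tau=1$, the requirement falls from $\epsilon^{-6}$ paths to $\epsilon^{-4}$, up to logarithms.

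The proof uses (1) only to compare laws within a cell. Theorem 1 therefore also holds, with no smoothness assumption, when the conditional law depends on a known summary taking $S$ values.

## 6 Statistical Boundaries

### 6.1 Can any certificate do better?

**Theorem 2** (Certification and learning lower bounds). *For all $m,T\ge1$, there are a multistage linear program satisfying Assumption 1 with $p=m+1$, a law $P^0\in\mathcal P$, and a policy $\widehat\pi$ optimal under $P^0$ with the following properties. Let $\eta\in(0,1]$, define $S$ by (2), and put $\epsilon=\eta/(64(d+1))$.*

*(a) If $N\le\sqrt{mTS}/\eta^2$, every $\delta$-valid certificate based on $N$ paths reports $U\ge\epsilon$ with probability at least $0.97-\delta$ under $P^0$.*

*(b) If $N\le mTS/(64(d+1)^2\eta^2)$, every method that learns a policy from $N$ paths has expected gap at least $\epsilon/2$ under some $P\in\mathcal P$.*

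The certificate in (a) may be designed with full knowledge of $P^0$. Thus no other form of advice improves the dependence on $T$, $L$, or $\eta$ in Theorem 1 beyond logarithms. Part (b) shows that learning pays for the full count $TS$, while certification pays for its square root.

### 6.2 Is convexity needed?

**Theorem 3** (Nonconvex programs). *There is $c_d>0$ such that, for all $m,N\ge1$, some one-stage program with $x\in[0,1]^m$ and a $1$-Lipschitz cost in $[0,1]$ has the following property. For a law $P^0\in\mathcal P$ and a policy optimal under it, every $\delta$-valid certificate based on $N$ paths reports*

$$U\ge c_d\,N^{-(\tau+d/m)/(2\tau+d)}$$

*with probability at least $3/4-\delta$ under $P^0$.*

This rate is polynomially slower than that of Corollary 1 whenever $m>4+d/\tau$. As $m$ grows, its exponent tends to $\tau/(2\tau+d)$. In this limit, even a perfect model does not improve the exponent of the band construction.

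## 7 Conclusion

For convex MSPs, an accurate but untrusted model halves the effective dimension of certification, and no certificate can do better. Some questions remain open. The upper and lower bounds differ polynomially in $p$, and the optimal horizon dependence is established for $\eta\le1/(2T)$. Our bounds count real sample paths: preparing tight cuts still requires solving the model program, and the constants have not been optimized. It would also be useful to know whether Wasserstein smoothness can replace (1).

## References

J. Acharya, C. Daskalakis, and G. Kamath. Optimal testing for properties of distributions. *NeurIPS*, 2015.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1), 2008.

D. B. Brown and J. E. Smith. Information relaxations, duality, and convex stochastic dynamic programs. *Operations Research*, 62(6), 2014.

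D. B. Brown, J. E. Smith, and P. Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 58(4), 2010.

C. Canonne, I. Diakonikolas, D. Kane, and A. Stewart. Testing Bayesian networks. *COLT*, 2017.

A. Černý. Generalised Sharpe ratios and asset pricing in incomplete markets. *European Finance Review*, 7(2), 2003.

C. Daskalakis, G. Kamath, and J. Wright. Which distribution distances are sublinearly testable? *SODA*, 2018. arXiv:1708.00002.

C. Daskalakis and Q. Pan. Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. *COLT*, 2017.

L. E. Dubins and L. J. Savage. A Tchebycheff-like inequality for stochastic processes. *Proceedings of the National Academy of Sciences*, 53(2), 1965.

J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences*, 68(2), 2004.

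L. Fang, H. Park, and G. A. Hanasusanto. Differentiating through moving recourse: Feasible policy optimization and finite-sample certification for multistage stochastic programs. Preprint, 2026.

M. Glanzer, S. Maier, and G. Ch. Pflug. Guaranteed bounds for optimal stopping problems using kernel-based non-asymptotic uniform confidence bands. *European Journal of Operational Research*, 327(1), 2025.

S. Goldwasser, G. Rothblum, J. Shafer, and A. Yehudayoff. Interactive proofs for verifying machine learning. *ITCS*, 2021.

Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

M. G. Low. On nonparametric confidence intervals. *Annals of Statistics*, 25(6), 1997.

S. Mutreja and J. Shafer. PAC verification of statistical algorithms. *COLT*, 2023.

L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54(10), 2008.

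M. V. F. Pereira and L. M. V. G. Pinto. Multi-stage stochastic optimization applied to energy planning. *Mathematical Programming*, 52, 1991.

J. Robins and A. van der Vaart. Adaptive nonparametric confidence sets. *Annals of Statistics*, 34(1), 2006.

R. T. Rockafellar and R. J.-B. Wets. Nonanticipativity and $L^1$-martingales in stochastic optimization problems. *Mathematical Programming Study*, 6, 1976.

R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

Y. Wu and V. Rus. Certifying the optimality of a stopping policy. arXiv:2612.47818, 2026.

Y. Yan and H. Lam. Data-driven solutions and uncertainty quantification for multistage stochastic optimization. *Winter Simulation Conference*, 2024.

J. X. Zheng. A consistent test of functional form via nonparametric estimation techniques. *Journal of Econometrics*, 75(2), 1996.

## Guide to the appendices

Appendix A proves the results on cuts and forecasts. Appendix B analyzes the test and the certificate. Appendix C proves the lower bounds.

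## A Cuts and Forecasts: Proofs

### A.1 Proof of Proposition 1

Let $\mathcal A_t(h)$ be the nonempty polytope of feasible pairs $a_t$ reachable along $h$. Starting from $v_{T+1}=0$, define the model's Bellman functions on these sets:

$$H_t(a,w)=c_t(a,w)+v_{t+1}\big(f_t(a,w),(h,w)\big),\qquad Q_t(a)=\int H_t(a,w)K_t^0(\mathrm dw\mid h),$$

and let $v_t(s,h)$ be the minimum of $Q_t(s,x)$ over feasible $x$. By backward induction, $H_t(\cdot,w)$ and $Q_t$ are convex and lower semicontinuous. Adding the cost of any feasible prefix leading to $a$ puts $H_t(a,w)$ in $[0,1]$. Hence $H_t$ is bounded for each fixed $h$. Also $v_1\in[0,1]$ and $\mathbb E_{P^0}v_1=V^\star_{P^0}$.

We construct affine functions $\ell_t(\cdot;w)\le H_t(\cdot,w)$ forward in time. Put $\underline Q_1\equiv v_1(s_1,h_1)$. For $t>1$ and $(s,x)\in\mathcal A_t(h_t)$, put

$$\underline Q_t(s,x)=\max\{\ell_{t-1}(a;\xi_t)-c_{t-1}(a,\xi_t):\ a\in\mathcal A_{t-1}(h_{t-1}),\ f_{t-1}(a,\xi_t)=s\}.$$

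This function is finite, concave, and upper semicontinuous. Since $\ell_{t-1}\le H_{t-1}$, it satisfies $\underline Q_t\le v_t\le Q_t$.

Fix $h_t$ and consider the Moreau envelopes

$$H^k(a,w)=\min_{a'\in\mathcal A_t}\Big\{H_t(a',w)+\frac k2\|a-a'\|^2\Big\},\qquad Q^k(a)=\int H^k(a,w)K_t^0(\mathrm dw\mid h_t).$$

They are convex and differentiable in $a$, with gradients locally bounded uniformly in $w$. On $\mathcal A_t$ they increase to $H_t$ and $Q_t$. The compact sets $\{a\in\mathcal A_t:Q^k(a)-\underline Q_t(a)\le-\eta/T\}$ therefore decrease to the empty set. Take the first $k$ for which this set is empty.

Let $\bar a$ minimize $Q^k-\underline Q_t$ on $\mathcal A_t$, and let $\ell_t(\cdot;w)$ be the tangent plane to $H^k(\cdot,w)$ at $\bar a$. Its coefficients are bounded in $w$, and $\ell_t\le H_t$ on $\mathcal A_t$ for every $w$. Optimality of $\bar a$ and concavity of $\underline Q_t$ give

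$$\nabla Q^k(\bar a)^\top(a-\bar a)\ge\underline Q_t(a)-\underline Q_t(\bar a)\qquad(a\in\mathcal A_t).$$

Since $\bar\ell_t$ is the tangent plane to $Q^k$, it follows that $\bar\ell_t\ge\underline Q_t-\eta/T$.

Thus each inequality in (3) holds up to $\eta/T$, with $v_1$ in place of $\underline v$. The last one holds exactly because $H_T=c_T$. Replacing $\ell_t$ by $\ell_t-(T-t)\eta/T$ and setting $\underline v=v_1-\eta$ gives (3).

The minimizations above involve normal integrands over measurable compact sets. Their values are measurable and their minimizers admit measurable selections (Rockafellar and Wets, 1998, Chapter 14). The construction can therefore be made Borel in the history. ∎

### A.2 Proof of Proposition 2

Fix a policy. Define the following functions of $h_t$:

$$X_t=1-\sum_{r<t}c_r-\bar\ell_t(a_t),\qquad t=1,\dots,T+1.$$

Then $X_1\le1-\underline v$ and $X_{T+1}=1-\mathcal C\in[0,1]$. At stage $t$, the function $b(w)=\bar\ell_t(a_t)-\ell_t(a_t;w)$ has the form $\theta^\top g_t(h_t,w)$, and (3) gives

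$$X_{t+1}\le X_t+b(\xi_{t+1}).$$

If $X_{t+1}\ge0$ on every path, then $b(w)\ge-X_t$ for every $w$. Integrating against the model gives $X_t\ge0$. By backward induction, both inequalities hold at every stage.

Let $\Phi(x)=\psi(\lambda x)/\lambda$. This function is nondecreasing, and $x-\lambda/2\le\Phi(x)\le x$ on $[0,1]$. Put $Y_t=\Phi(\min\{X_t,1\})\in[0,1]$. If $X_t\ge1$, then $Y_{t+1}\le Y_t$. Otherwise, with $u=1-\lambda X_t\in[1/2,1]$,

$$Y_{t+1}-Y_t\le\Phi(X_t+b)-\Phi(X_t)=\frac{u^2-(u-\lambda b)_+^2}{2\lambda}=\frac{u^2}\lambda\,\psi\Big(\frac{\lambda b}u\Big).$$

Here $\lambda b/u\ge-1$ for every $w$, so this bet is admissible in the definition of $I_t$. In both cases,

$$\mathbb E_P[Y_{t+1}-Y_t\mid h_t]\le\min\{\bar I_t/\lambda,1\}.$$

Sum over $t$, use $Y_{T+1}\ge1-\mathcal C-\lambda/2$ and $Y_1\le1-\underline v$, and take the infimum over policies. ∎

### A.3 Proof of Proposition 3

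The proof combines barycentric spanners (Awerbuch and Kleinberg, 2008) with an outlier removal in the spirit of Dunagan and Vempala (2004), performed separately at each scale.

Fix $t$ and $h$. Write $g=g_t(h,\cdot)$, and let $\mathbb E_0$ and $\mathbb E_K$ denote integration under the model and true conditional laws. Define the Huber function by $\operatorname{hub}(y)=y^2/2$ for $|y|\le1$ and $|y|-1/2$ otherwise. For $y\ge-1$,

$$\psi(y)=y-\operatorname{hub}(y)\in[-3/2,1/2]. \tag{5}$$

**1. Choose a basis at each scale.** Let $\mathsf L$ be the range of $\mathbb E_0gg^\top$, so that $g\in\mathsf L$ almost surely under the model. For each $r\in\{1,1/2,\dots,2^{-\nu}\}$, set

$$\Theta_r=\{\theta:\mathbb E_0\operatorname{hub}(\theta^\top g)\le r\}.$$

The set $\Theta_r\cap\mathsf L$ is a compact neighborhood of zero in $\mathsf L$. Choose in it a basis $(\theta_i)$ of $\mathsf L$ spanning maximal volume. Pad the list with zeros to length $q$, and put $b_i=\theta_i^\top g$. For $\theta\in\Theta_r$, Cramer's rule applied to its projection onto $\mathsf L$ gives

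$$\theta^\top g=\sum_i\alpha_ib_i\quad\text{on }\{g\in\mathsf L\},\qquad|\alpha_i|\le1. \tag{6}$$

Define

$$G=\sum_i|b_i|,\qquad R=\max\{1,G\},\qquad A=32q^2,\qquad O=\{g\notin\mathsf L\}\cup\{G>A\}.$$

Since $G-q/2\le\sum_i\operatorname{hub}(b_i)$,

$$\mathbb E_0[G\mathbf 1_{G>q}]\le2qr,\qquad \mathbb E_0\mathbf 1_O\le\frac r{16q}. \tag{7}$$

**2. Bound each utility by a quadratic.** Let $b=\theta^\top g\ge-1$ with $\theta\in\Theta_r$. Outside $O$ we have $|b|\le R$, and hence $\operatorname{hub}(b)\ge b^2/(2R)$. By (5), at every $w$,

$$\psi(b)\le f_b:=\frac12\mathbf 1_O+\Big(b-\frac{b^2}{2R}\Big)\mathbf 1_{O^c}.$$

Using $\mathbb E_0b=0$ and $-b\le3/2-\operatorname{hub}(b)$,

$$\mathbb E_0f_b\le2\,\mathbb E_0\mathbf 1_O-\mathbb E_0[\operatorname{hub}(b)\mathbf 1_O]-\mathbb E_0\Big[\frac{b^2}{2R}\mathbf 1_{O^c}\Big].$$

We also have

$$\operatorname{hub}(b)\le\frac{qb^2}R+\frac{G\mathbf 1_{G>q}}{4q}.$$

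When $G\le q$, this follows from $\operatorname{hub}(b)\le b^2/2$. When $G>q$, it follows from $\operatorname{hub}(b)\le|b|\le qb^2/G+G/(4q)$. Combining these bounds with (7) yields

$$\mathbb E_0f_b\le\frac r{8q}-\frac{\mathbb E_0\operatorname{hub}(b)-r/2}{2q}=\frac{3r}{8q}-\frac{\mathbb E_0\operatorname{hub}(b)}{2q}. \tag{8}$$

**3. Transfer the bound to the true law.** By (6), $f_b$ is a linear combination, with coefficients in $[-1,1]$, of the list

$$\mathcal U_r=\big(\mathbf 1_O,\ \ b_i\mathbf 1_{O^c},\ \ b_ib_j\mathbf 1_{O^c}/R\big)_{i,j\le q},$$

which has $1+q+q^2\le3q^2$ members. Suppose that

$$\sum_{u\in\mathcal U_r}|\mathbb E_Ku-\mathbb E_0u|\le\frac r{16q}. \tag{9}$$

Then (8) gives $\mathbb E_K\psi(b)\le7r/(16q)-\mathbb E_0\operatorname{hub}(b)/(2q)$. This is at most $r$, and is negative when $\mathbb E_0\operatorname{hub}(b)=r$.

Now consider an admissible bet $b$ with $\mathbb E_0\operatorname{hub}(b)>r$. Choose $s\in(0,1)$ with $\mathbb E_0\operatorname{hub}(sb)=r$. The bet $sb$ is admissible. Concavity and $\psi(0)=0$ give $\mathbb E_K\psi(b)\le\mathbb E_K\psi(sb)/s<0$. Thus (9) implies $I_t(h)\le r$.

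**4. Define the forecasts.** Every $u\in\mathcal U_r$ satisfies $|u|\le A$. Outside $O$, we have $b_i^2\le2A\operatorname{hub}(b_i)$ and $\sum_jb_j^2\le R^2$. Therefore

$$\sum_{u\in\mathcal U_r}\mathbb E_0u^2\le\mathbb E_0\mathbf 1_O+2\sum_i\mathbb E_0[b_i^2\mathbf 1_{O^c}]\le129q^3r.$$

For every scale $r$, every $u\in\mathcal U_r$, both signs, and each $\kappa\in\{A2^{-j}:0\le j<\nu\}$, include the function

$$\phi=\frac{\pm u}\kappa\,\mathbf 1\{\kappa/2<\pm u\le\kappa\}.$$

There are $F\le6q^2\nu(\nu+1)\le12q^2\nu^2$ of these. Each $u$ is the signed sum of its pieces $\kappa\phi$, up to a remainder bounded by $A\rho$. Its pieces also satisfy $\sum\kappa^2\phi\le2u^2$.

Put $e_\phi=|\sqrt{\mathbb E_K\phi}-\sqrt{\mathbb E_0\phi}|$ and $D=\sum_\phi e_\phi^2=F\iota_t(h)$. Since $|\mathbb E_K\phi-\mathbb E_0\phi|\le2e_\phi\sqrt{\mathbb E_0\phi}+e_\phi^2$, Cauchy–Schwarz bounds the left side of (9) by

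$$2\sqrt{258q^3rD}+AD+6q^2A\rho .$$

Hence (9) holds whenever $r\ge r_*:=Cq^5(D+\rho)$, for a large enough $C\ge1$. If $r_*\le1$, some scale lies in $[r_*,2r_*]$, so $I_t(h)\le2r_*$. If $r_*>1$, the same bound is trivial. Substituting the bound on $F$ proves the claim, and we may take $C_0\ge1$.

The maximal-volume bases can be selected measurably in $h$, as in Appendix A.1. The forecasts are then Borel. ∎

## B Certification: Proofs

We use two standard facts. For $0\le\phi\le1$, the triangle inequality in $L^2$ gives

$$\big|\sqrt{\mathbb E_K\phi}-\sqrt{\mathbb E_{K'}\phi}\big|\le d_{\rm H}(K,K')\le\sqrt{\chi^2(K\|K')}. \tag{10}$$

Also, $1+\chi^2(P\|P^0)\le\prod_t(1+\Delta_t^2)$. Thus $\Delta\le\eta$ implies

$$\chi^2(P\|P^0)\le2\eta^2,\qquad \operatorname{TV}(P,P^0)\le\eta. \tag{11}$$

### B.1 One pair of paths

A term of (4) can have large variance when the model greatly underestimates a rare event. For the analysis, we replace it by a smaller variable with controlled variance.

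**Lemma B.1.** *Let $Y,Y'\in[0,1]$ be independent, with means satisfying $|\sqrt M-\sqrt{M'}|\le\sqrt\rho$. For $M^0\in[0,1]$, put $\sigma=M^0+\rho$, $\iota=(\sqrt M-\sqrt{M^0})^2$, and*

$$\mathsf k=\frac{(Y-M^0)(Y'-M^0)}\sigma,\qquad \mathsf k^-=\begin{cases}\mathsf k,&M\le36\sigma,\\ 6YY'/M-Y-Y',&M>36\sigma.\end{cases}$$

*Then $\mathsf k^-\le\mathsf k$ and $\mathbb E[\mathsf k-\mathsf k^-]\le2(M-M^0)^2/\sigma$. Moreover,*

$$\iota/4-C\rho\le\mathbb E\mathsf k^-\le C(\iota+\rho),\qquad \operatorname{Var}\mathsf k^-\le C,$$

$$\operatorname{Var}\mathbb E[\mathsf k^-\mid Y]+\operatorname{Var}\mathbb E[\mathsf k^-\mid Y']\le C(\iota+\rho).$$

*Proof.* Suppose first that $M\le36\sigma$, so $M'\le49\sigma$. Put $e=M-M^0$ and $e'=M'-M^0$. Factoring differences of squares gives

$$e^2\le49\iota\sigma,\qquad(e-e')^2\le169\rho\sigma .$$

If $M+M^0\le\rho$, then $\iota\le\rho$. Otherwise $M+M^0\ge\sigma/2$, and $\iota\le2e^2/\sigma$. The bounds on the mean follow from

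$$\mathbb E\mathsf k=\frac{ee'}\sigma=\frac{e^2+e'^2-(e-e')^2}{2\sigma}.$$

The variances of the two conditional means are at most $e'^2M/\sigma^2$ and $e^2M'/\sigma^2$. Both are at most $C(\iota+\rho)$. Finally, $\mathbb E\mathsf k^2\le(M+M^0)(M'+M^0)/\sigma^2\le C$.

Now suppose that $M>36\sigma$. Then $25M/36\le M'\le49M/36$ and $25M/36\le\iota\le M$. We have $\mathsf k\ge YY'/\sigma-Y-Y'\ge\mathsf k^-$, and $\mathbb E\mathsf k^-=5M'-M\in[M,6M]$. The conditional means are

$$(6M'/M-1)Y-M'\qquad\text{and}\qquad 5Y'-M,$$

each with variance at most $CM$. Also $\mathbb E(\mathsf k^-)^2\le3(36M'/M+2)\le C$. Lastly, $\mathbb E[\mathsf k-\mathsf k^-]\le\mathbb E\mathsf k\le2(M-M^0)^2/\sigma$, since $0\le M'-M^0\le2(M-M^0)$. ∎

### B.2 Proof of Proposition 4

The sample count follows from $\log 2T\le C\sqrt T$.

**1. Compute conditional moments.** Let $\mathcal G_t$ be generated by the stage-$t$ histories of the $2n$ paths in Step 2. Given $\mathcal G_t$, the weights are fixed and the next observations are independent. By (10) and the choice of cells, Lemma B.1 applies to every term of (4). Replacing each term by $\mathsf k^-$ defines $Z_t^-\le Z_t$. Put

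$$\Gamma_t=\sum_B\omega_B\tilde n_B\sum_{i:\,z_t^i\in B}\iota_t(h_t^i),\qquad\Gamma=\sum_t\Gamma_t,\qquad Z^-=\sum_tZ_t^- .$$

Fix a cell and a forecast index, and let $\iota_i$ be the discrepancy in Lemma B.1 for path $i$. Decompose the centered sum of the $\mathsf k^-_{ij}$ into its two first-order projections and its degenerate terms. These parts are orthogonal, as are the degenerate terms for different pairs. Cauchy–Schwarz within each projection gives

$$\operatorname{Var}\Big(\sum_{i,j}\mathsf k_{ij}^-\ \Big|\ \mathcal G_t\Big)\le C(n_B+\tilde n_B)\sum_{i,j}(\iota_i+\rho)+Cn_B\tilde n_B .$$

Different cells are conditionally independent. The variance of an average over forecasts is at most the average variance. Since $\omega_B(n_B+\tilde n_B)\le\eta^2$, we obtain

$$\Gamma_t/4-C\rho W_t\le\mathbb E[Z_t^-\mid\mathcal G_t]\le C(\Gamma_t+\rho W_t),$$

$$\operatorname{Var}(Z_t^-\mid\mathcal G_t)\le C\eta^2(\Gamma_t+\rho W_t)+CW_t'. \tag{12}$$

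**2. Sum over stages.** For martingale differences $D_t$ with conditional variances $V_t$, and $a,b>0$, the inequality of Dubins and Savage (1965) states that

$$\mathbb P\Big\{\sum_tD_t\ge a+b\sum_tV_t\Big\}\le\frac1{1+ab}.$$

Apply it to both signs of $Z_t^--\mathbb E[Z_t^-\mid\mathcal G_t]$. Take $b=1/(8C\eta^2)$, with $C$ from (12), and $a=200/b$. Recall that $\rho T=\eta^2$. On an event of probability at least $0.99$,

$$W\le200T\ \text{ and }\ W'\le\eta^4\quad\Longrightarrow\quad\Gamma/8-C\eta^2\le Z^-\le C(\Gamma+\eta^2). \tag{13}$$

**3. Prove part (a).** Suppose $\Delta\le\eta$. By (11) and data processing, $\sum_B(P_B-P_B^0)^2/P_B^0\le2\eta^2$ at each stage. Step 1 therefore accepts with probability at least $0.99$. Moreover,

$$\mathbb EW_t\le\sum_B\frac{P_B^2}{P_B^0}\le2,\qquad \mathbb EW_t'\le\frac1{n^2}\sum_{B:\,P_B^0\ge\eta^2/S}\Big(\frac{P_B}{P_B^0}\Big)^2\le\frac{6S}{n^2}.$$

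By Markov's inequality, the checks on $W$ and $W'$ each fail with probability at most $0.01$.

Inequality (10) gives $\iota_t\le\Delta_t^2$. Cauchy–Schwarz gives $(M_{t,k}-M^0_{t,k})^2\le\Delta_t^2M^0_{t,k}$. Hence $\mathbb E\Gamma\le2\eta^2$ and, by Lemma B.1, $\mathbb E[Z-Z^-]\le4\eta^2$. With probability at least $0.98$, both $\Gamma\le200\eta^2$ and $Z-Z^-\le400\eta^2$. Together with (13), this proves (a) for a large enough $C_1$.

**4. Identify usable cells for part (b).** We may assume that the true and model cell distributions have $d_{\rm H}^2<4\eta^2$ at every stage, since otherwise Step 1 rejects with probability at least $0.99$. Call a cell *good* if

$$P_B^0\ge\eta^2/S\qquad\text{and}\qquad P_B^0/2\le P_B\le2P_B^0 .$$

A cell violating the second condition has $P_B\le12(\sqrt{P_B}-\sqrt{P_B^0})^2$. The other cells that are not good have total mass at most $2\eta^2$ per stage. Thus all such cells have mass at most $50\eta^2$ per stage. Since $T\eta\le1/2$,

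$$\mu:=\sum_t\mathbb E_P\big[\min\{\iota_t,\eta\}\mathbf 1\{z_t\text{ is in a good cell}\}\big]>(C_2-25)\eta^2 .$$

For a good cell, $n_B+\tilde n_B$ is binomial with mean at most $4nP_B^0$. The threshold $y=\eta^2n^2P_B^0$ is at least $2$. The Chernoff bound gives

$$\mathbb P\{n_B+\tilde n_B>y\}\le\Big(\frac{4\mathrm e}{\eta^2n}\Big)^y\le\frac{(4\mathrm e/200)^2}{TS}.$$

With probability at least $0.99$, every good cell therefore has $\omega_B=1/(n^2P_B^0)\ge1/(2n^2P_B)$.

**5. Bound the signal from below.** On that event, $\Gamma\ge\overline{\mathsf a}/2$, where $\overline{\mathsf a}=n^{-2}\sum_{i,j}\mathsf a(\xi^i,\tilde\xi^j)$ and

$$\mathsf a(\xi,\tilde\xi)=\sum_t\sum_{B\text{ good}}\frac{\mathbf 1\{z_t,\tilde z_t\in B\}}{P_B}\min\{\iota_t(h_t),\eta\}.$$

This nonnegative kernel has mean $\mu$. Its conditional mean given either path is at most $T\eta\le1$, and $\mathsf a\le T\eta\cdot2S/\eta^2\le S/\eta^2$. Therefore

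$$\operatorname{Var}\overline{\mathsf a}\le\frac{2\mu}n+\frac{\mu S}{\eta^2n^2}\le\mu\eta^2 .$$

For large $C_2$, Chebyshev's inequality gives $\overline{\mathsf a}\ge\mu/2$ with probability at least $0.99$.

Combining these events with (13), with probability at least $0.97$, either a check on $W$ or $W'$ fails, or $Z\ge\mu/32-C\eta^2$. Choose $C_2$ so that the last quantity exceeds $C_1\eta^2$. This proves (b). ∎

### B.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* The sample count follows from Proposition 4. Since $\mathcal C-\underline v\in[-1,2]$, Hoeffding's inequality gives, with probability at least $1-\delta/2$,

$$\big|\overline G-J_P(\widehat\pi)+\mathbb E_P\underline v\big|\le\eta. \tag{14}$$

Take $C_3=4+C_0(C_2+1)$. If $\Lambda\eta>1/2$, then $U=1$ and both claims are immediate. Assume $\Lambda\eta\le1/2$.

For coverage, suppose first that $\sum_t\mathbb E_P\min\{\iota_t,\eta\}>C_2\eta^2$. Then $U=1$ with probability at least $1-\delta/2$. Otherwise, apply Proposition 2 with $\lambda=\Lambda\eta$ and $\bar I_t=C_0\Lambda^2(\iota_t+\rho)$. Since

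$$\min\{\bar I_t,\lambda\}\le C_0\Lambda^2\big(\min\{\iota_t,\eta\}+\rho\big),$$

we obtain

$$V_P^\star\ge\mathbb E_P\underline v-\big(\tfrac12+C_0(C_2+1)\big)\Lambda\eta .$$

On the event (14), either possible report is therefore at least $\operatorname{gap}_P(\widehat\pi)$.

For tightness, suppose $\Delta\le\eta$. By (11) and Proposition 1,

$$\mathbb E_P\underline v\ge\mathbb E_{P^0}\underline v-2\eta\ge V_{P^0}^\star-3\eta\ge V_P^\star-4\eta .$$

With probability at least $1-\delta$, the majority passes and (14) holds. Then $U\le\operatorname{gap}_P(\widehat\pi)+5\eta+C_3\Lambda\eta$. ∎

*Proof of Corollary 1.* Split the paths into $k=\lceil\log_2N\rceil$ blocks of size $\lfloor N/k\rfloor$. On block $j=0,\dots,k-1$, run Algorithm 1 with $\eta_j=2^{-j}/(2T)$ and failure probability $\delta/k$, provided the block is large enough. Report the smallest result, or $1$ if no run is possible. A union bound gives validity.

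Put $r_N=(\log^2N/N)^{2\tau/(4\tau+d)}$. By (2), there is $C''\ge1$, depending only on the listed parameters, such that every run with $\eta_j\ge C''r_N$ is possible. If $u=\Delta+C''r_N\le1/(2T)$, some $\eta_j$ lies in $[u,2u]$, and Theorem 1 for that block proves the bound. Otherwise, the bound follows from $U\le1$ after enlarging $C'$. ∎

## C Statistical Boundaries: Proofs

Both certification bounds use the mixture method (Ingster and Suslina, 2003; Paninski, 2008). For a partition into cubes of side $b$, let

$$\Upsilon(z)=1-\frac2b\,\|z-\text{center of its cube}\|_\infty .$$

Under the uniform law, $\mathbb E\Upsilon=1/(d+1)$ and $\upsilon:=\mathbb E\Upsilon^2\le1$. The function $\Upsilon$ vanishes on cell boundaries. After multiplication by an arbitrary sign in each cell, it is $2/b$-Lipschitz and bounded by one, so its increments are at most $2(\|z-z'\|_\infty/b)^\tau$. We also use that two laws on $\{\pm1\}$ with means $u,u'\in[-1/2,1/2]$ have $d_{\rm H}\le|u-u'|$.

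### C.1 Proof of Theorem 2

**The program.** Let $\xi_t=(z_t,j_t,\zeta_t)\in[0,1]^d\times\{1,\dots,m\}\times\{\pm1\}$. Set $s_1=1/2$ and

$$|x_{t,j}|\le\min\{s_t,1-s_t\}\ \ (j\le m),\qquad s_{t+1}=s_t+\zeta_{t+1}x_{t,j_{t+1}},\qquad\mathcal C=1-s_{T+1}.$$

These are linear constraints, and the state stays in $[0,1]$, so Assumption 1 holds. Under $P^0$, all coordinates are independent and uniform. Every policy then has cost $1/2$. The policy $\widehat\pi\equiv0$ has cost $1/2$ under every law.

**The alternatives.** Use the partition in (2), write $B(z)$ for the cell of $z$, and put $\gamma=\eta/(4\sqrt T)$. For $\vartheta\in[-1,1]^{T\times S\times m}$, define $P_\vartheta$ by its density with respect to $P^0$:

$$\mathcal L_\vartheta=\prod_{t=1}^T\Big(1+\gamma\,\zeta_{t+1}\,\vartheta_{t,B(z_t),j_{t+1}}\Upsilon(z_t)\Big).$$

The side length satisfies $b^{-\tau}\le2L\sqrt T/\eta$, so $2\gamma b^{-\tau}\le L$. Hence $P_\vartheta\in\mathcal P$ for every sign vector $\vartheta$.

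For such a vector, put $y_t=s_t(1-s_t)$ and $\beta=1/(2\sqrt T)$. The policy $x_{t,j}=\beta\vartheta_{t,B(z_t),j}y_t$ is feasible and satisfies

$$\mathbb E[s_{t+1}-s_t\mid h_t]=\beta\gamma\Upsilon(z_t)y_t,\qquad(s_{t+1}-s_t)^2\le\beta^2y_t/4 .$$

It follows that $\mathbb Ey_{t+1}\ge(1-\beta\gamma-\beta^2/4)\mathbb Ey_t\ge(1-\frac3{16T})\mathbb Ey_t$. Thus $\mathbb Ey_t\ge1/8$ at every stage. Since $z_t$ is independent of $s_t$,

$$\frac12-V_{P_\vartheta}^\star\ge\frac{T\beta\gamma}{8(d+1)}=\epsilon. \tag{15}$$

**Certification.** Let $\overline P$ be the mixture of $P_\vartheta^{\otimes N}$ over uniform sign vectors. The factors of $\mathcal L_\vartheta$ are independent under $P^0$, so

$$\mathbb E_{P^0}\mathcal L_\vartheta\mathcal L_{\vartheta'}=\prod_t\Big(1+\frac{\gamma^2\upsilon}{mS}\sum_{B,j}\vartheta_{t,B,j}\vartheta'_{t,B,j}\Big)\le\exp\Big(\frac{\gamma^2\upsilon}{mS}\langle\vartheta,\vartheta'\rangle\Big).$$

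Raising to the power $N$ and averaging over independent $\vartheta,\vartheta'$ gives

$$1+\chi^2\big(\overline P\,\|\,(P^0)^{\otimes N}\big)\le\exp\Big(\frac{N^2\gamma^4T}{2mS}\Big)\le\mathrm e^{1/512}.$$

The total variation distance is therefore below $0.03$. By (15), a valid certificate has $\overline P\{U\ge\epsilon\}\ge1-\delta$. This proves (a).

**Learning.** Draw $\vartheta$ uniformly, and let $\bar\vartheta$ be its posterior mean given the $N$ paths. Write $\operatorname{MI}$ for mutual information. Pinsker's inequality and independence of the prior coordinates give

$$\mathbb E\|\bar\vartheta\|^2\le2\sum_i\operatorname{MI}(\vartheta_i;\text{data})\le2\operatorname{MI}(\vartheta;\text{data})\le2N\max_\vartheta\operatorname{KL}(P_\vartheta\|P^0)\le2NT\gamma^2 .$$

Each likelihood factor involves one coordinate, so the posterior coordinates are independent. Different stages use different coordinates. The posterior predictive law of a new path is therefore $P_{\bar\vartheta}$.

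Under this law, every policy has cost at least $1/2-\operatorname{TV}(P_{\bar\vartheta},P^0)$. Since $\operatorname{KL}(P_{\bar\vartheta}\|P^0)\le\gamma^2\|\bar\vartheta\|^2/(mS)$,

$$\mathbb E\operatorname{TV}(P_{\bar\vartheta},P^0)\le\gamma^2\sqrt{\frac{NT}{mS}}\le\frac\epsilon2 .$$

Together with (15), this shows that the learned policy has average gap at least $\epsilon/2$ under the prior. This proves (b). ∎

### C.2 Proof of Theorem 3

Put $n_0=\lceil N^{1/(2\tau+d)}\rceil$ and $\gamma=n_0^{-\tau}/4$. In this proof, use $S=n_0^d$ summary cells. Let $k=\lceil S^{1/m}\rceil$, and divide the decision cube into $k^m\ge S$ equal cubes. Let $u_j(x)$ be the sup-norm distance from $x$ to the complement in $\mathbb R^m$ of the $j$th cube.

With $\xi_1=z$ and $\xi_2=w\in\{\pm1\}^{k^m}$, use the cost

$$c(x,w)=\frac12+\sum_jw_ju_j(x).$$

It is $1$-Lipschitz in $x$ and lies in $[0,1]$. Under $P^0$, let $z$ and $w$ be independent and uniform. The policy $x=0$ has cost $1/2$ under every law and is optimal under $P^0$.

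For an alternative, choose an index $j_B$ in every summary cell and use the density $1-\gamma\Upsilon(z)w_{j_{B(z)}}$. Within one cell, the Hellinger distance between conditional laws is at most $\gamma|\Upsilon(z)-\Upsilon(z')|$. Between cells, comparison with the uniform law bounds it by $\gamma(\Upsilon(z)+\Upsilon(z'))$. Both quantities are at most $2\gamma(n_0\|z-z'\|_\infty)^\tau$, so (1) holds.

Choosing the center of decision cube $j_{B(z)}$ improves on $x=0$ by

$$\frac\gamma{2k(d+1)}\ge\frac{n_0^{-\tau-d/m}}{16(d+1)}\ge c_d\,N^{-(\tau+d/m)/(2\tau+d)}. \tag{16}$$

Let $\overline P$ be the law of $N$ paths when the indices $j_B$ are first drawn independently and uniformly. Two alternative densities have inner product $1+(\gamma^2\upsilon/S)\sum_B\mathbf 1\{j_B=j_B'\}$ under $P^0$. Since $N\gamma^2/S\le1/16$,

$$1+\chi^2\big(\overline P\,\|\,(P^0)^{\otimes N}\big)\le\Big(1+\frac{\mathrm e^{1/16}-1}{k^m}\Big)^S\le1.07 .$$

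The total variation distance is below $1/4$. Under $\overline P$, a valid certificate is at least the quantity in (16) with probability at least $1-\delta$. Under $P^0$, it is therefore at least that quantity with probability at least $3/4-\delta$. ∎
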